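# How Far Geodesic Classification Can Go on Random Graphs: Convex Sets, Outliers and Communities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-class geodesic classification problem asks for the fewest labelled vertices of a graph to discard so that the two classes become separable by their geodesic hulls. Discarding the smaller class always works. We study how far this trivial solution can be improved on random graphs. Consider $G(N,p)$ above the connectivity threshold, with $p\le 3/4$ and $d=pN$. With high probability, its largest convex set missing a non-leaf vertex has $\max\{d^r,N/d^{2r+2}\}\,N^{o(1)}$ vertices, where $r=\lfloor \log N/(3\log d)\rfloor$. The exponent zigzags with the density and never exceeds $1/3$. Hence the trivial solution is optimal simultaneously for all labellings with at least $N^{1/3+\varepsilon}$ samples and no labelled leaf, and $1/3$ is best possible. For two planted communities of polynomial degree, away from the densities at which the diameter jumps, we find the number of cross edges at which the optimal classifier turns from perfect to trivial. This number is smaller than the average degree.

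**Keywords:** classification, geodesic convexity, random graphs.

## 1 Introduction

A supervised classifier extends a few known labels to a whole universe of objects by assuming that the classes have a certain shape. When the objects are the vertices of a similarity graph, Araújo, Campêlo, Corrêa and Labbé [1, 2] proposed geodesic convexity as that shape. In their *2-class geodesic classification problem* (2-GC), a minimum number of samples are declared outliers so that the hulls of the remaining blue and red samples are separated. Community detection is among the applications they suggest.

The study [2] gives two integer formulations, several families of facets and two branch-and-cut algorithms. Both algorithms start from the cutoff obtained by discarding the smaller class. In 50 of the 60 rows of random instances in [2, Tables 2 and 3], the reported optimum equals this cutoff. Eight of the other ten rows are exactly those reporting minimum degree 1. One may ask whether better labels, planted communities or several groups per class would allow the cutoff to be beaten.

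The answer depends on the convex sets of a random graph. The largest size of a proper convex set is the convexity number of Chartrand, Wall and Zhang [4]. The closest work on random graphs that we know is by Marc and Šubelj [9]. By approximate calculations and experiments, they found that a typical connected subgraph with up to about $\log N/\log d$ vertices is convex, where $N$ is the order and $d$ the average degree. This does not determine the largest convex sets. Other distance parameters of random graphs have been studied rigorously, including the cop number [8], the metric dimension [3] and the general position number [5]. The first two have zigzag exponents, and we find a zigzag here too.

We obtain three results, each holding with high probability.

1. For $d-\log N\to\infty$ and $p\le 3/4$, we determine, up to a factor $N^{o(1)}$, the size of the largest convex set of $G(N,p)$ that misses a non-leaf vertex. For $d=N^\alpha$, with $\alpha<1/2$ fixed and $1/(3\alpha)$ not an integer, we determine it up to a constant factor (Theorem 12). Consequently, with at least $N^{1/3+\varepsilon}$ samples, no labelling beats the cutoff by more than its number of labelled leaves (Corollary 13).

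2. Take two random communities of order $N$ and degree $d=N^\alpha$, with $0<\alpha<1$ and $1/\alpha$ not an integer, and put $k=\lceil1/\alpha\rceil$. Given $N^{1/3+\varepsilon}$ correct samples in each, the optimal classifier is perfect if the number of cross edges is much smaller than $(N/d^{k-2})^{1/2}$. It discards a whole class if that number is much larger (Theorem 16). The threshold is $o(d)$, whereas spectral methods recover the communities, without labels, from a graph with $Nd/2$ cross edges [10].

3. In $G(N,p)$ at the same densities, with classes of linear size, the generalized $C_4$ inequalities of [2] already prove that the cutoff is optimal (Proposition 17).

Section 2 relates outliers to convex sets and fixes the random models. Sections 3 and 4 contain the upper bound and the matching construction. Section 5 treats communities, Section 6 the linear relaxation, and Section 7 concludes.

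## 2 Geodesic Classification and Convex Sets

### 2.1 Problem Statement

Let $G=(V,E)$ be a connected graph with distance $\delta$. A set is *convex* if it contains every shortest path, or *geodesic*, between two of its vertices. The *hull* $H[S]$ is the smallest convex set containing $S$. A convex set induces a connected subgraph whose distances agree with those of $G$. A *convex tree* is a convex set that induces a tree.

A *labelling* consists of disjoint sets $V_B,V_R\subseteq V$ of blue and red *samples*. Let $V_0$ be the set of the other vertices. Following [1, 2], a pair $(A_B\subseteq V_B,\ A_R\subseteq V_R)$ is *linearly separable* if

$$H[A_B]\cap A_R=H[A_R]\cap A_B=H[A_B]\cap H[A_R]\cap V_0=\emptyset .$$

The samples outside $A_B\cup A_R$ are its *outliers*. We write OPT for the minimum number of outliers. It is at most the *cutoff* $\min\{|V_B|,|V_R|\}$.

### 2.2 Outliers and Convex Sets

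**Definition 1.** *Let $\kappa(G)$ be the largest size of a convex set that misses some vertex of degree at least 2.*

If $G$ has no leaves, then $\kappa(G)$ is its convexity number.

**Proposition 2.** *Consider a labelling with more than $4\kappa(G)$ samples, $\lambda$ of which are leaves. Then $\mathrm{OPT}\ge\min\{|V_B|,|V_R|\}-\lambda$. If $\lambda=0$, every optimal solution discards a whole class. If $\lambda>0$ and $|V_B|=|V_R|$, then OPT is below the cutoff.*

*Proof.* Let $(A_B,A_R)$ be linearly separable with both sets nonempty. If $H[A_B]$ contains all non-leaf vertices, then $A_R$ consists of leaves. In that case $\lambda>0$, and there are at least $|V_R|-\lambda$ outliers. The same holds with the colours exchanged. In the remaining case, $|A_B|+|A_R|\le2\kappa(G)<\max\{|V_B|,|V_R|\}$, so the solution is worse than the cutoff.

For the last claim, let $v$ be a labelled leaf, say red. Since $V\setminus\{v\}$ is convex, $(V_B,\{v\})$ is linearly separable. □

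**Proposition 3.** *If $G$ has a convex tree with $t\ge4$ vertices, then some labelling has at least $(t-1)/3$ samples in each class and $\mathrm{OPT}\le1$.*

*Proof.* Let $z$ be a centroid of the tree. The components left by removing $z$ have at most $t/2$ vertices each, so they can be grouped into sets $A_B,A_R$ of size at least $(t-1)/3$. Both $A_B\cup\{z\}$ and $A_R\cup\{z\}$ are convex. Take $V_B=A_B\cup\{z\}$ and $V_R=A_R$, and make $z$ the only outlier. □

### 2.3 Random Instances

We use two models. The graph $G(N,p)$ has one *block* of $N$ vertices, and $G(N,p,q)$ has two blocks $U_1,U_2$ of $N$ vertices each. Edges appear independently, with probability $p$ inside a block and $q\le p$ between blocks. We put $d=pN$ and assume throughout that

$$d-\log N\to\infty,\qquad p\le 3/4. \tag{1}$$

With two blocks we also assume $d\ge\log^2N$ and $qN^2\to\infty$. Logarithms are natural, $N$ is large, and *whp* means with probability tending to 1. Both graphs are connected whp. For this and other standard facts, including Chernoff's bound, see [7].

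**Lemma 4.** *There is a constant $K_0$ such that, in both models, whp:*

*(R1) all degrees are at most $\Delta:=12d$;*

*(R2) every set of $t\le 2N/d^{3/2}$ vertices spans at most $4t$ edges;*

*(R3) every set of $t\ge K_0\log N$ vertices contains at least $t^2/16$ nonadjacent pairs.*

*Proof.* A degree has mean at most $2d$, so it exceeds $12d$ with probability at most $2^{-12d}=o(1/N)$.

For (R2), put $x=t/(2N)\le d^{-3/2}$, so that $xd\le x^{1/3}$. The probability of a violation of size $t$ is at most

$$\left[\frac ex\Big(\frac{exd}{4}\Big)^4\right]^t\le x^{t/3}\le d^{-t/2},$$

and these terms sum to $o(1)$.

For (R3), the number of nonadjacent pairs in a fixed set has mean at least $t^2/9$. It falls below $t^2/16$ with probability $e^{-\Omega(t^2)}$, and there are at most $(2N)^t$ sets. □

## 3 An Upper Bound for Convex Sets

The results of this section hold in both models. A small set is sparse, which forces many of its pairs to be far apart inside it. The edges outside the set then supply a shortcut for one of those pairs.

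### 3.1 Distant Pairs and Shortcuts

The first lemma uses orientations of small out-degree, as in Hayes's bound on the spectral radius [6].

**Lemma 5.** *Let $J$ be a graph on $t$ vertices with maximum degree at most $\Delta\ge4$, in which any $s$ vertices span at most $4s$ edges. For every integer $r\ge0$, at most $10t(16\Delta)^r$ pairs of vertices are at distance at most $2r+1$ in $J$.*

*Proof.* By Hall's theorem, $J$ has an orientation with out-degrees at most 4. A path of length $\ell$ can be traversed so that at most $\lfloor\ell/2\rfloor$ steps go against the orientation. Choosing the first vertex, the pattern of directions and then the steps, we count at most $t\,2^\ell4^{\lceil\ell/2\rceil}\Delta^{\lfloor\ell/2\rfloor}$ paths. The lengths $2j$ and $2j+1$ together contribute at most $9t(16\Delta)^j$. Sum over $j\le r$. □

We use Janson's inequality [7, Section 2.2] in the following form. Given a family of edge sets, let $\mu$ be the expected number of members present. Let $\Sigma$ be the expected number of ordered pairs of present members that share an edge, equal members included. Then no member is present with probability at most $\exp(-\mu^2/(2\Sigma))$.

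**Lemma 6.** *Fix a block $U$, a set $A\subset U$ of size $t\ge2$, and a set $\Pi$ of at least $t^2/16$ pairs of $A$. Let $\pi_\ell$ be the probability that no pair of $\Pi$ is joined by a path of length $\ell$ with all inner vertices in $U\setminus A$. Then:*

*(a) $\pi_2\le\exp\big(-(N-t)\min\{tp,(tp)^2\}/96\big)$;*

*(b) if $t\le N/d^{3/2}$ and $2\le\ell\le\log N$, then $\pi_\ell\le\exp\big(-t\min\{\sqrt d,\ td^\ell/N\}/1600\big)$.*

*Proof.* (a) For the paths through one fixed vertex of $U\setminus A$, we have $\mu\ge(tp)^2/16$ and $\Sigma\le\mu(1+2tp)$. Apply Janson's inequality, and use independence over the $N-t$ vertices.

(b) Put $\mu_0=t^2N^{\ell-1}p^\ell=t^2d^\ell/N$. As $\ell\le\log N\le d$, we have $\ell(t+\ell)/N=o(1)$. So each pair has at least $N^{\ell-1}/2$ potential paths, and $\mu\ge\mu_0/32$.

Fix a potential path $P$. We bound the sum of $p^{|E(Q)\setminus E(P)|}$ over the potential paths $Q\ne P$ that share an edge with $P$. View $Q$ as a sequence of vertices. Its maximal runs of shared edges are vertex-disjoint subpaths of $P$, and none is all of $Q$. Prescribing a run of $a$ edges changes the unrestricted bound $\mu_0$ as follows.

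- A run containing an end of $Q$ also contains an end of $P$. It can be prescribed in at most 4 ways, each multiplying the bound by $1/(tN^ap^a)=1/(td^a)$.
- Any other run can be prescribed in at most $2\ell^2$ ways, each multiplying the bound by $1/(N^{a+1}p^a)=1/(Nd^a)$.

The sum is therefore at most $\mu_0\sum_{j\ge1}\sigma^j$, where

$$\sigma=\Big(\frac4t+\frac{2\ell^2}{N}\Big)\sum_{a\ge1}d^{-a}\le\frac{12}{t\sqrt d}\le\frac12 .$$

Here we used $\ell^2/N\le d^2/N\le\sqrt d/t$. Hence $\Sigma\le\mu\big(1+24\mu_0/(t\sqrt d)\big)$, and $\mu^2/(2\Sigma)\ge\min\{\mu_0,t\sqrt d\}/1600$. □

### 3.2 Large Sets

**Proposition 7.** *Whp, for every block $U$ and every convex set $C$ with*

$$|C\cap U|\ge\max\{K_0\log N,\ N/d^{3/2}\},$$

*all vertices of $U\setminus C$ are leaves. If $d\ge\log^2N$, then moreover $U\subseteq C$.*

*Proof.* Put $A=C\cap U$, $t=|A|$ and $w=N-t$, and suppose $w\ge1$. By (R3) and convexity, $A$ has at least $t^2/16$ nonadjacent pairs, none with a common neighbour in $U\setminus A$. For fixed $A$, we bound the probability of this event by exposing $G[A]$ and applying Lemma 6(a).

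If $t\le N/2$, the bound is at most $e^{-t\sqrt d/192}$. There are at most $(eN/t)^t\le(ed^{3/2})^t$ sets $A$, so the total is $o(1)$.

If $t>N/2$, the bound is at most $e^{-wd/192}$, and there are at most $(eN/w)^w$ sets. The total over $w\ge N/d^{3/2}$ is $o(1)$. When $d\ge\log^2N$, so is the total over all $w\ge1$.

It remains to treat one block with $d<\log^2N$ and $w<N/d^{3/2}$. Call a vertex *small* if its degree is at most 11. A given vertex has at most 11 neighbours outside a given set of three vertices with probability at most $N^{-1+o(1)}$. First moments then show that whp no two small vertices are within distance 2, no small vertex lies on a triangle, and $G$ has no $K_4$.

The neighbours in $C$ of a vertex outside $C$ form a clique, so there are at most two of them. Let $W$ be the set of vertices outside $C$ that are not small. Each of them has at most one small neighbour, and thus at least 9 neighbours in $W$. By (R2), $W=\emptyset$. So a vertex outside $C$ is small, and all its neighbours lie in $C$. They form a clique and the vertex lies on no triangle, so it is a leaf. □

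### 3.3 Sets of Intermediate Size

From now on, let

$$r=\Big\lfloor\frac{\log N}{3\log d}\Big\rfloor,\qquad \Lambda=\max\Big\{d^r,\ \frac{N}{d^{2r+2}}\Big\}. \tag{2}$$

Since $d^{3r}\le N<d^{3r+3}$, we have $\Lambda\le N^{1/3}$. Also $\Lambda^3\ge d^{2r}\cdot N/d^{2r+2}=N/d^2$.

**Theorem 8.** *There is an absolute constant $K$ such that, in both models of Section 2.3, whp every convex set with more than*

$$\tau=K\max\Big\{(192d)^r,\ \frac{N\log d}{d^{2r+2}},\ \log N\Big\}$$

*vertices contains all non-leaf vertices of some block. If $d\ge\log^2N$, it contains a whole block. Moreover, $\tau=\Lambda N^{o(1)}$.*

*Proof.* The last claim follows from $r=o(\log N)$.

Let $C$ be convex with $|C|>\tau$. Choose a block $U$ maximizing $t=|C\cap U|$, so that $\tau<|C|\le2t$. For $K\ge2K_0$, Proposition 7 settles the case $t\ge N/d^{3/2}$. Assume $t<N/d^{3/2}$, and put $\ell=2r+2$, which is at most $\log N$.

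By (R1), (R2) and Lemma 5, at most $20t(192d)^r\le40t^2/K$ pairs are at distance less than $\ell$ in $G[C]$. For large $K$, the set $C$ therefore has three properties:

(i) $G[C]$ is connected;

(ii) at least $t^2/16$ pairs of $C\cap U$ are at distance at least $\ell$ in $G[C]$;

(iii) none of these pairs is joined by a path of length $\ell$ with all inner vertices in $U\setminus C$.

Indeed, a path as in (iii) would be a geodesic leaving $C$. We show that whp no set with these sizes satisfies (i)–(iii).

By Cayley's formula, the expected number of connected sets of size $s$ is at most

$$\binom{2N}{s}s^{s-2}p^{s-1}\le N(2ed)^s .$$

The paths in (iii) use no edge inside $C$. Also $td^\ell/N\ge(K/2)\log d$. So, given any $G[C]$ satisfying (ii), Lemma 6(b) bounds the probability of (iii) by $d^{-4t}$ when $K$ is large. Summing over the blocks, over $s\le 2t$ and over $t$, the expected number of sets is at most

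$$\sum_{t\ge\log N}4N(2ed)^{2t}d^{-4t}=o(1).\qquad\square$$

## 4 A Matching Construction

In this section $G=G(N,p)$. We obtain large convex trees by pruning a ball.

### 4.1 Convex Trees

Fix a vertex $v$ and an integer $s\ge1$ with $d^{2s}\le N$. Let $S_i$ be the set of vertices at distance $i$ from $v$. Form a tree $T$ by joining each vertex of $S_i$, for $1\le i\le s$, to its least-numbered neighbour in $S_{i-1}$.

Whp,

$$|S_s|\ge(d/2)^s. \tag{3}$$

To see this, expose the layers one at a time. While their sizes respect (R1), they contain at most $N^{1/2+o(1)}$ vertices in total, and $p|S_i|=o(1)$ for $i<s$. So $|S_{i+1}|$ is binomial with mean $(1-o(1))d|S_i|$. It falls below $d|S_i|/2$ with probability at most $e^{-d/10}$, and $se^{-d/10}=o(1)$.

Say that distinct $x,y\in S_s$ *conflict* if $G$ has an $x$–$y$ path of length at most $2s$ other than their path in $T$. Such a path is a *witness*.

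**Lemma 9.** *If $L\subseteq S_s$ contains no conflicting pair, then the smallest subtree of $T$ containing $L$ is a convex tree.*

*Proof.* The tree path between two members of $L$ has length at most $2s$, so it is their unique geodesic. Every path of the subtree extends to a path between two of its leaves, and these belong to $L$. A subpath of a unique geodesic is a unique geodesic. □

We shall use Turán's bound: a graph with $a$ vertices and at most $b>0$ edges has an independent set of size at least $\min\{a/2,a^2/(4b)\}$.

**Proposition 10.** *If $d^{2s}\le N$, then whp $G$ has a convex tree with at least $N^{-o(1)}\min\{d^s,N/d^{2s}\}$ vertices. If $s$ is fixed and $d^{3s}=o(N)$, then whp it has one with $\Omega(d^s)$ vertices.*

*Proof.* A conflict gives a closed walk that goes from $v$ to $x$ in $T$, then to $y$ along a witness, and back to $v$ in $T$. This walk has length at most $4s$, its edges contain a cycle, and it determines $x$ and $y$.

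Let $Y_i$ count the walks of length $i\le4s$ from $v$ whose edges first contain a cycle after step $i$. Each earlier step either reaches a new vertex, contributing a factor at most $Np=d$ to the expectation, or reuses one of at most $4s\le d$ edges. Step $i$ takes a new edge to one of at most $4s$ visited vertices. Thus $\mathbb E Y_i\le4s(2d)^i/N$.

Under (R1), the number of conflicts is at most $Y=\sum_{i\le j\le4s}Y_i\Delta^{j-i}$, and

$$\mathbb EY\le(4s)^3(12d)^{4s}/N.$$

Since $s=o(\log N)$, Markov's inequality gives $Y\le N^{o(1)}d^{4s}/N$ whp. Under the second hypothesis it gives $Y=o(d^s)$ whp. Both claims follow from (3), Turán's bound and Lemma 9. □

When conflicts are frequent, a logarithmic factor can be gained.

**Proposition 11.** *Let $d=N^\alpha$, with $s$ and $\alpha$ fixed and $1/(3s)<\alpha\le1/(2s)$. Whp $G$ has a convex tree with $\Omega(N\log N/d^{2s})$ vertices.*

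*Proof.* Let $Z=S_0\cup\dots\cup S_{2s-1}$. Call a conflict *inner* if it has a witness inside $Z$. We first count inner conflicts.

Consider the graph $J$ traced by the closed walk of the previous proof. It is connected and contains both $v$ and a cycle, so $|E(J)|\ge|V(J)|$. There are $O(1)$ possible shapes, and each copy accounts for $O(1)$ conflicts. A shape with at most $4s-1$ vertices has at most $d^{4s-1}/N$ copies rooted at $v$ in expectation.

Otherwise, $J$ is a cycle of length $4s$. For an inner conflict, the vertex opposite to $v$ lies in $Z$. So two vertices of the cycle are joined by a further path of length at most $2s-1$, internally disjoint from the cycle. The expected number of these configurations is

$$O\big((d^{4s}/N)(d^{2s-1}/N)\big)=O(d^{4s-1}/N).$$

Hence whp there are at most $d^{4s-1}\log N/N$ inner conflicts. By (3) and Turán's bound, some $L\subseteq S_s$ has no inner conflict and satisfies

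$$|L|=\Omega\Big(\min\Big\{d^s,\frac{N}{d^{2s-1}\log N}\Big\}\Big),\quad\text{so that}\quad |L|\ge N^{2\eta}\frac N{d^{2s}}$$

for a constant $\eta>0$.

Condition on the layers up to $S_{2s-1}$ and on $G[Z]$, and choose $L$ from this information. We may assume that $G[Z]$ has maximum degree at most $\Delta$. The edges between $S_{2s-1}$ and $V\setminus Z$ are still independent.

For $x\in L$, let $F_x\subseteq S_{2s-1}$ consist of the vertices reached from $x$ by moving one layer away from $v$ at each step. Then $|F_x|\le\Delta^{s-1}$. The sets $F_x$ are disjoint, since a common vertex would give an inner conflict. Their neighbourhoods $\Gamma_x$ in $V\setminus Z$ are therefore independent. A witness for $x,y$ that leaves $Z$ has length exactly $2s$, and its midpoint lies in $\Gamma_x\cap\Gamma_y$. So it suffices to select many vertices with pairwise disjoint sets $\Gamma_x$.

Put $t=\lfloor cN\log N/d^{2s}\rfloor$, where $c=\eta/(2\cdot12^{2s})$. Scan $L$, accepting $x$ if $\Gamma_x$ misses the sets accepted before. Stop after $t$ acceptances, or if an accepted set has more than $\Delta^s$ vertices. The latter would violate (R1). Until we stop, each vertex is accepted with conditional probability at least

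$$(1-p)^{t\Delta^{2s-1}}\ge e^{-2pt\Delta^{2s-1}}\ge N^{-\eta}.$$

Since $|L|N^{-\eta}\ge2t\to\infty$, Chernoff's bound shows that whp $t$ vertices are accepted. Apply Lemma 9. □

### 4.2 The Zigzag and the Cutoff

**Theorem 12.** *Let $G=G(N,p)$ satisfy (1), and define $r$ and $\Lambda$ by (2).*

*(a) Whp $\kappa(G)=\Lambda N^{o(1)}$. In particular $\kappa(G)\le N^{1/3+o(1)}$, with equality if $d=N^{o(1)}$.*

*(b) If $d=N^\alpha$, where $0<\alpha<1/2$ is fixed and $1/(3\alpha)$ is not an integer, then whp*

$$\kappa(G)=\Theta\Big(\max\Big\{d^r,\ \frac{N\log N}{d^{2r+2}}\Big\}\Big).$$

*Both lower bounds are attained by convex trees.*

*Proof.* The upper bounds are given by Theorem 8. In (b), the term $\log N$ of $\tau$ is dominated by one of the other two.

Whp $G$ contains a cycle, so every convex tree misses a vertex of degree at least 2. For (a), apply Proposition 10 with $s=r$ if $r\ge1$, and with $s=r+1$ if $d^{2r+2}\le N$. This gives the two terms of $\Lambda$. A term whose condition fails is at most 1. For (b), use the second part of Proposition 10 with $s=r$ and Proposition 11 with $s=r+1$, under the same conditions. □

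For $d=N^\alpha$, the exponent of $\kappa(G)$ is continuous and piecewise linear in $\alpha$. It has peaks of height $1/3$ at $\alpha=1/(3j)$ and valleys of height $j/(3j+2)$ at $\alpha=1/(3j+2)$, for $j\ge1$. It vanishes for $\alpha\ge1/2$.

**Corollary 13.** *Fix $\varepsilon>0$ and let $G(N,p)$ satisfy (1). Whp, every labelling with at least $N^{1/3+\varepsilon}$ samples, $\lambda$ of them leaves, satisfies*

$$\min\{|V_B|,|V_R|\}-\lambda\le\mathrm{OPT}\le\min\{|V_B|,|V_R|\}.$$

*If also $|V_B|=|V_R|$, the cutoff is optimal if and only if $\lambda=0$. On the other hand, whp some labelling has at least $\Lambda N^{-o(1)}$ samples in each class and $\mathrm{OPT}\le1$.*

*Proof.* Combine Theorem 12 with Propositions 2 and 3. If the convex tree has fewer than four vertices, one sample per class suffices for the last claim. □

The labelling may be chosen after the graph is seen. Taking $d=N^{1/3}$ shows that the exponent $1/3$ cannot be lowered.

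## 5 Two Communities

We now assume that, for a fixed integer $k\ge2$,

$$d^{k-1}/N\to0,\qquad d^k/(N\log N)\to\infty. \tag{4}$$

This covers $d=N^\alpha$ whenever $0<\alpha<1$ and $1/\alpha$ is not an integer. Put $M=d^k/(2^kN)$, so that $M/\log N\to\infty$.

### 5.1 Pairs That Span a Block

The next two statements hold in both models. The first is an expansion estimate of the kind used in [3].

**Lemma 14.** *Under (4), whp the following holds for every block $U$ and all distinct $x,x',y\in U$. The vertex $y$ has at least $M$ neighbours in $U$ that are, in $G-y$, at distance $k-1$ from $x$ and at distance at least $k$ from $x'$.*

*Proof.* Run a breadth-first search from $\{x,x'\}$ in $G-y$, with layers $L_0,L_1,\dots$. Let $X_i$ consist of the vertices of $L_i\cap U$ at distance more than $i$ from $x'$ in $G-y$. Thus $X_0=\{x\}$.

Let $i\le k-2$. While the layer sizes respect (R1), we have explored $O(d^i)=o(N)$ vertices, and $p|L_i|=o(1)$. An unexplored vertex of $U\setminus\{y\}$ enters $X_{i+1}$ if it has a neighbour in $X_i$ and none in $L_i\setminus X_i$. These events are independent, each of probability $(1-o(1))p|X_i|$. So $|X_{i+1}|\ge d|X_i|/2$, except with probability at most $e^{-d/10}$.

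Finally, expose the edges at $y$. Its number of neighbours in $X_{k-1}$ is binomial with mean at least $p(d/2)^{k-1}=2M$. It is below $M$ with probability at most $e^{-M/4}$. Both error probabilities are $o(N^{-3})$. We sum them over all triples and add the probability that (R1) fails. □

In particular, whp any two vertices of the same block are within distance $k$.

**Proposition 15.** *Under (4), whp the hull of any two vertices of a block $U$ at distance $k$ contains $U$.*

*Proof.* Let $C$ be such a hull. Let $F\neq\emptyset$ be the set of vertices of $C\cap U$ that are at distance $k$ from another vertex of $C\cap U$. Take $x,y\in F$ with $\delta(x,y)=k$.

By Lemma 14, with $x$ and $y$ exchanged and any third vertex, $x$ has at least $M$ neighbours $x'\in U$ with $\delta(x',y)=k-1$. They lie on geodesics from $x$ to $y$, hence in $C$.

For each such $x'$, let $y'$ be a neighbour of $y$ supplied by Lemma 14 for $x,x',y$. It also lies on a geodesic from $x$ to $y$, so $y'\in C\cap U$. A path from $x'$ to $y'$ avoiding $y$ has length at least $k$ by the lemma. A path through $y$ has length at least $\delta(x',y)+1=k$. Hence $x'\in F$.

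So $G[F]$ has minimum degree at least $M$. This gives $|F|\ge K_0\log N$ and, by (R2), $|F|>N/d^{3/2}$. Proposition 7 yields $U\subseteq C$. □

### 5.2 The Threshold

Let $m=qN^2$ be the expected number of cross edges, and let

$$m^*=(N/d^{k-2})^{1/2}.$$

By (4), $\sqrt d=o(m^*)$ and $m^*=o(d)$.

**Theorem 16.** *Fix $\varepsilon>0$ and let $G(N,p,q)$ satisfy (4), with $q\le p$ and $m\to\infty$.*

*(a) If $m/m^*\to0$, then whp every labelling with $V_B\subseteq U_1$, $V_R\subseteq U_2$ and $|V_B|,|V_R|\ge N^{1/3+\varepsilon}$ has $\mathrm{OPT}=0$, $H[V_B]=U_1$ and $H[V_R]=U_2$.*

*(b) If $m/m^*\to\infty$, then whp every proper convex set has at most $N^{1/3+o(1)}$ vertices. For every labelling with at least $N^{1/3+\varepsilon}$ samples, every optimal solution then discards a whole class.*

*Proof.* A *bridge* is a path of length at least 2 with ends in $U_1$ and all inner vertices in $U_2$. The expected number of bridges of a fixed length $\ell$ is $(\frac12+o(1))m^2d^{\ell-2}/N$.

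(a) Whp there is no bridge of length at most $k$. Vertices of $U_1$ are within distance $k$ of each other, so $U_1$ is convex. The same holds for $U_2$. By Theorem 8, each of $H[V_B]\subseteq U_1$ and $H[V_R]\subseteq U_2$ contains a whole block, and the claim follows.

(b) Let $X$ count the bridges of length $k$. Its mean $\mu$ tends to infinity. The expected number of ordered pairs of bridges whose intersection has a given nonempty shape $J$ is $O(\mu^2/\phi(J))$. Here $\phi(J)$ is $N^{|V(J)|}$ times the product of the edge probabilities of $J$.

Each component of $J$ is a subpath of a bridge. It contributes to $\phi(J)$ a factor of at least $N$, $m$ or $\mu$, according as it has zero, one or two cross edges. Hence $\phi(J)\to\infty$, and the expected number of ordered pairs sharing a vertex is $o(\mu^2)$. By Chebyshev's inequality, $X\ge\mu/2$ whp.

Call a pair $P,P'$ of these bridges *clean* if they are vertex-disjoint and no two of their $2k+2$ vertices are joined by a path of length at most $k-1$ avoiding $E(P)\cup E(P')$. Given that two disjoint bridges are present, they fail to be clean with probability $O(d^{k-1}/N)=o(1)$. By Markov's inequality, whp only $o(\mu^2)$ of the $X^2$ ordered pairs are not clean. So a clean pair exists.

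For a clean pair, any path of length at most $k-1$ between vertices of $P\cup P'$ uses only edges of $P\cup P'$. Thus both bridges are geodesics, and they lie in $H[U_1]$. Also, an inner vertex of $P$ and an inner vertex of $P'$ are at distance $k$. Proposition 15 gives $H[U_1]=V$, and by symmetry $H[U_2]=V$ whp.

By Theorem 8, every proper convex set now has at most $\tau$ vertices. Whp there are no leaves, and Proposition 2 completes the proof. □

## 6 The Linear Relaxation

The set covering formulation of [2] has a variable $y_v$ indicating that sample $v$ is an outlier. Each covering constraint involves at least three variables, so the vector with all entries $1/3$ is feasible for its relaxation. With classes of equal size, that relaxation thus reaches at most two thirds of the cutoff.

The *generalized $C_4$ inequality* [2, Proposition 12] is

$$y_v+y_{v'}+y_w+y_{w'}\ge2. \tag{5}$$

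It is valid for distinct $v,v'\in V_B$ and $w,w'\in V_R$ such that each of the two pairs lies in the hull of the other. These were the most effective inequalities in the experiments of [2]. In the following cases they leave no gap.

**Proposition 17.** *In $G(N,p)$, whp the inequalities (5) imply $\sum_vy_v\ge\min\{|V_B|,|V_R|\}$:*

*(a) under (4), for all labellings with $|V_B|,|V_R|\ge\varepsilon N$, where $\varepsilon>0$ is fixed;*

*(b) for constant $0<p\le3/4$ and a labelling fixed before the edges are drawn, with $|V_B|=|V_R|$ even and tending to infinity.*

*In case (b), the inequalities given by induced 4-cycles suffice.*

*Proof.* (a) By (R1), only $o(N)$ vertices are within distance $k-1$ of any given vertex. By Dirac's theorem, each class has a cyclic order in which consecutive vertices are at distance $k$. By Proposition 15, each consecutive pair has hull $V$. Averaging (5) over all choices of one blue and one red consecutive pair gives

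$$\frac1{|V_B|}\sum_{v\in V_B}y_v+\frac1{|V_R|}\sum_{w\in V_R}y_w\ge1,$$

which implies the claim for $y\ge0$.

(b) Whp the complement of $G$ has a perfect matching on each class. Fix these matchings, and join a blue pair to a red pair when all four edges between them are present. This gives a random bipartite graph with edge probability $p^4$, which whp has a perfect matching. The samples are thus partitioned into induced 4-cycles with alternating colours. Add their inequalities (5). □

## 7 Concluding Remarks

On the random graphs studied here, the cutoff is hard to beat because large convex sets are absent. The same obstacle limits the piecewise model mentioned in [2], in which each class is split into groups that must be pairwise separable. Suppose that $G$ has no leaves and both classes retain a sample. Then every group has a proper hull, and hence at most $\kappa(G)$ vertices. In the settings of Theorems 12 and 16(b), retaining $\Omega(N)$ samples therefore requires at least $N^{2/3-o(1)}$ groups.

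Our results are asymptotic and concern unweighted graphs with independent edges. They agree with the pattern in the tables of [2], but do not certify those finite instances. They also do not cover the similarity graphs built there from real data. Two questions remain open: whether $\kappa(G)=N^{1/3+o(1)}$ for random regular graphs of fixed degree, and how much edge weights can raise the threshold of Theorem 16.

## References

[1] P. H. M. Araújo, M. Campêlo, R. C. Corrêa, and M. Labbé. The geodesic classification problem on graphs. *Electronic Notes in Theoretical Computer Science*, 346:65–76, 2019.

[2] P. H. M. Araújo, M. Campêlo, R. C. Corrêa, and M. Labbé. Integer programming models and polyhedral study for the geodesic classification problem on graphs. Manuscript, July 19, 2022.

[3] B. Bollobás, D. Mitsche, and P. Prałat. Metric dimension for random graphs. *Electronic Journal of Combinatorics*, 20(4), 2013.

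[4] G. Chartrand, C. E. Wall, and P. Zhang. The convexity number of a graph. *Graphs and Combinatorics*, 18:209–217, 2002.

[5] A. Eide and P. Prałat. Sets in general position in binomial random graphs. arXiv:2612.00421, 2026.

[6] T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *Proceedings of FOCS*, 2006.

[7] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

[8] T. Łuczak and P. Prałat. Chasing robbers on random graphs: zigzag theorem. *Random Structures & Algorithms*, 37:516–524, 2010.

[9] T. Marc and L. Šubelj. Convexity in complex networks. *Network Science*, 6(2):176–203, 2018. arXiv:1608.03402.

[10] F. McSherry. Spectral partitioning of random graphs. In *Proceedings of FOCS*, 2001.
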